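\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent Proof.\quad}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Ruin Probabilities for a Cash Flow with Elephant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the probability $\psi(x)$ of eventual ruin for an investor who starts with capital $x$ and consumes at a constant rate. The wealth solves a linear equation with multiplicative Brownian noise, whose drift depends on the whole past through a nonnegative, continuous, nonincreasing kernel $K$. Let $\lambda$ be the almost sure growth rate without consumption.
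\begin{itemize}
\item For every such kernel, ruin is certain if $\lambda\le0$. If $\lambda>0$, then $-\log\psi(x)/\log x$ has a positive limit, which is finite if and only if $K$ decays at least exponentially. Thus any slower loss of memory destroys the classical power law for ruin with risky investments.
\item If $K(t)\sim kt^{-\alpha}$ and $\lambda>0$ (which is automatic for $\alpha\le1$), we determine $-\log\psi(x)$ up to a factor $1+o(1)$. Its order is $x^{1/(1+\alpha)}$ for $\alpha>1$, $\sqrt x\log x$ for $\alpha=1$, and $x^{(3-2\alpha)/(3-\alpha)}$ for $0\le\alpha<1$.
\end{itemize}
\end{abstract}

\paragraph{MSC(2020):} 60H20, 60F10, 91G05, 34K50, 82B44.

\paragraph{Keywords:} Ruin probability; memory; stochastic Volterra equation; Lyapunov exponent; large deviations; pinning model.

\section{Introduction}

This paper is about the solvency of an investor whose past wealth keeps producing income. The wealth $X(t)$ at time $t$ is given by
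\begin{equation}\label{sde}
\left\{\begin{array}{ll}
dX(t)&=\big\{aX(t)+\int_0^tK(r)X(t-r)dr-1\big\}dt+\beta X(t)dB(t);\quad t\ge0,\\
X(0)&=x>0.
\end{array}\right.
\end{equation}
Throughout, $a\in\mathbb R$, $\beta>0$, and $K:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing. The constant consumption rate has been normalised to $1$.

Agram and {\O}ksendal \cite[Section 5]{AO} call such a process an \emph{elephant memory cash flow}. They take $a=0$ and optimise the consumption under a budget constraint in expectation. Their problem does not require the wealth to stay positive. This suggests the following question.

\begin{problem}\label{prob}
Let $\tau=\inf\{t:X(t)\le0\}$ and $\psi(x)=\Pp(\tau<\infty)$. When is ruin certain? When it is not, how does the memory determine the decay of $\psi(x)$ as $x\to\infty$?
\end{problem}

For $K=0$ and $2a>\beta^2$, the identity of Dufresne \cite{D} gives $\psi(x)\sim Cx^{1-2a/\beta^2}$. Power laws of this kind are the rule for risky investments. See Frolova \textit{et al} \cite{FKP}, Nyrhinen \cite{N} for dependent discount factors, Kabanov and Pergamenshchikov \cite{KP1}, \cite{KP2} for L\'evy and regime switching returns, and Promyslov \cite{P} for a logarithmic correction in a critical case. Behind much of this work is the theory of Kesten \cite{K} and Goldie \cite{Go} for random linear recursions in finite dimension. For a general kernel, \eqref{sde} is not of that type.

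Long memory in the \emph{claims} is known to make ruin more likely than in the Cram\'er--Lundberg model; see Ghosh and Samorodnitsky \cite{GS}. In \eqref{sde} the noise is white, and the memory protects the investor. We know of no earlier treatment of Problem \ref{prob}.

In Section 3 we consider a general kernel. We prove that ruin is certain exactly when the Lyapunov exponent $\lambda$ is nonpositive. For $\lambda>0$ we identify the limit of $-\log\psi(x)/\log x$, and show that it is infinite unless $K$ decays at least exponentially.

Sections 4 and 5 contain the main result. If $K(t)\sim kt^{-\alpha}$ with $k>0$, and $\lambda>0$, then
\[
-\log\psi(x)\sim
\begin{cases}
(1+\alpha)(I/\alpha)^{\frac{\alpha}{1+\alpha}}\,(2kx/\beta^2)^{\frac1{1+\alpha}},&\alpha>1,\\[2pt]
\beta^{-2}k^{3/2}\sqrt x\,\log x,&\alpha=1,\\[2pt]
C_\alpha\,\beta^{-2}k^{\frac3{3-\alpha}}\,x^{\frac{3-2\alpha}{3-\alpha}},&0\le\alpha<1.
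\end{cases}
\]
The constant $I$ is defined by negative moments in \eqref{kI}, and $C_\alpha$ by the deterministic variational problem \eqref{Ca}. Both are positive and finite. We have no closed form for them, except that $C_0=2$. So a memory that does not fade restores an exponential bound of Cram\'er--Lundberg type. All our asymptotics concern $\log\psi$, not $\psi$ itself.

The proofs follow a simple picture. The wealth held at the very beginning pays an income for a long time, and ruin is impossible while this income exceeds the consumption. Ruin at time $t$ therefore needs an immediate crash, of logarithmic cost $2xK(t)/\beta^2$, followed by a stagnation of length $t$. For $\alpha>1$ the stagnation costs $It$, and the result is the minimum over $t$ of the sum.

The fundamental solution of \eqref{sde} has the form of a partition function of a disordered pinning model \cite{Gi}, and Section 4.2 borrows two ideas from that subject. One is the rare stretch strategy, as used by Giacomin and Toninelli \cite{GT}. The other is the combination of a change of measure with coarse graining; see e.g.\ Berger \textit{et al} \cite{BCPSZ}. Mourrat \cite{M} bounds the partition function in a typical delocalized environment. Here we need the exact cost of making a localized environment behave like a delocalized one.

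In Section 6 we return to the example in \cite{AO}.

\section{Framework}

Let $B$ be a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}_{t\ge0}$. Put $a_0=a-\beta^2/2$ and $\bar K=\int_0^\infty K(r)dr\in[0,\infty]$. The symbol $*$ denotes convolution on $[0,\infty)$. Positive constants $c,C$ may change from line to line.

\subsection{The fundamental solution}

We use the following objects, for $0\le s\le t$:
\begin{itemize}
\item $G(s,t)=\exp\{a_0(t-s)+\beta(B(t)-B(s))\}$.
\item A \emph{chain} from $s$ to $t$ is a family of intervals $[u_j,v_j]$ with $s=u_0<v_0<u_1<\dots<u_n<v_n=t$. The total weight of all such chains is
\begin{equation}\label{Z}
Z(s,t)=\sum_{n\ge0}\int\prod_{j=0}^nG(u_j,v_j)\prod_{j=1}^nK(u_j-v_{j-1})\,dv_{j-1}du_j .
\end{equation}
The series converges locally uniformly, so $Z$ is continuous, and $Z\ge G>0$.
\item $U(s,t)=\int_s^tZ(u,t)du$ and $W(s,t)=\iint_{s<u<v<t}Z(u,v)\,du\,dv$.
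\item $D_0=\int_0^1G(0,v)dv$, and $D(t)=\int_{t-1}^tG(u,t)du$ for $t\ge1$. By Jensen's inequality these have finite moments of all real orders, not depending on $t$.
\end{itemize}
Each of $Z(s,t)$, $U(s,t)$, $W(s,t)$ depends only on the increments of $B$ in $[s,t]$, and its law depends only on $t-s$. Keeping only some of the chains, we get
\begin{equation}\label{super}
Z(r,t)\ge Z(r,s)Z(s,t)\quad(r\le s\le t),\qquad Z(0,t)\ge D_0K(t)D(t)\quad(t\ge2).
\end{equation}

By the It\^o formula, \eqref{sde} is equivalent to the pathwise equation
\begin{equation}\label{ode}
\frac d{dt}\frac{X(t)}{G(0,t)}=\frac{(K*X)(t)-1}{G(0,t)} .
\end{equation}
Solving it by iteration from time $s$ gives
\begin{equation}\label{voc}
X(t)=X(s)Z(s,t)+\int_s^tZ(r,t)\Big\{\int_0^sK(r-u)X(u)du-1\Big\}dr .
\end{equation}
The same formula holds with any locally integrable forcing term in place of $-1$. In particular $X(t)=xZ(0,t)-U(0,t)$. Hence $\psi$ is nonincreasing, and
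\begin{equation}\label{R}
\Pp(R(0)>x)\le\psi(x)\le\Pp(R(0)\ge x),\qquad\text{where } R(s):=\sup_{t>s}\frac{U(s,t)}{Z(s,t)} .
\end{equation}
The wealth accumulated in the first unit of time will be denoted by
\[
m_0=\int_0^{1\wedge\tau}X(s)ds .
\]

\begin{lemma}\label{restart}
\begin{description}
\item[(i)] If $\tau<\infty$, then $(K*X)(\tau)\le1$.
\item[(ii)] If $\sigma$ is a stopping time, then $\Pp(\tau<\infty|\mathcal F_\sigma)\le\psi(X(\sigma))$ on $\{\sigma<\tau\}$.
\item[(iii)] If $t\ge1$, $\delta>0$ and $K(t)m_0\ge1+\delta$, then $\tau>t$ and $X(s)\ge\delta U(1,s)$ for $s\in[1,t]$.
\end{description}
\end{lemma}

\pf The derivative in \eqref{ode} is nonpositive at $\tau$, which is (i). On $\{\sigma<\tau\}$, \eqref{voc} gives $X(t)\ge X(\sigma)Z(\sigma,t)-U(\sigma,t)$, so (ii) follows from the strong Markov property of $B$. In (iii), $\tau\le t$ would give $(K*X)(\tau)\ge K(t)m_0>1$, contrary to (i). Now apply \eqref{voc} from time $1$. \eop

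\subsection{Gaussian estimates}

For a bounded deterministic function $\theta$ on $[0,t]$, let $\Pp^\theta$ be the Girsanov measure under which $B+\beta^{-1}\int_0^\cdot\theta(s)ds$ is a Brownian motion. Thus $a$ is replaced by $a-\theta$. We write $\|\theta\|$ for the norm in $L^2[0,t]$.

\begin{lemma}\label{gir}
\begin{description}
\item[(i)] If $\xi$ is absolutely continuous, $u$ is a constant and $\xi'\ge(a-\theta)\xi+K*\xi-u$ a.e., then $\xi(t)\ge\xi(0)\E^\theta Z(0,t)-u\,\E^\theta U(0,t)$.
\item[(ii)] $\E^\theta[U(0,t)^2]\le e^{\beta^2t}(\E^\theta U(0,t))^2$.
\item[(iii)] For every event $A$,
\[
\sqrt{-\log\Pp(A)}\le\sqrt{-\log\Pp^\theta(A)}+\frac{\|\theta\|}{\sqrt2\,\beta}.
\]
This remains true if both measures are conditioned on an event that is $\Pp$-independent of $\int\theta\,dB$.
\end{description}
\end{lemma}

\pf The factors $G(u_j,v_j)$ in \eqref{Z} are independent, with means $\exp\int_{u_j}^{v_j}(a-\theta)ds$. So $\E^\theta Z$ is the fundamental solution of $z'=(a-\theta)z+K*z$, which gives (i). The $L^2$ norm of the weight of a chain is at most $e^{\beta^2t/2}$ times its mean, so (ii) follows from Minkowski's inequality. For conjugate exponents $r,r'$, H\"older's inequality applied to the Girsanov density gives $-\log\Pp(A)\le-r\log\Pp^\theta(A)+r'\|\theta\|^2/(2\beta^2)$. Optimising over $r$ proves (iii). The conditioning changes neither the density nor its law. \eop

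For $i\ge0$ define the independent, identically distributed variables
\[
\vartheta_i=\Big(\iint_{i<u<v<i+1}G(u,v)\,du\,dv\Big)^{-1}.
\]

\begin{lemma}\label{tails}
\begin{description}
\item[(i)] If $\eps=\eps(x)>0$ and $\eps\log x\to0$ as $x\to\infty$, then
\[
\Pp(m_0\le\eps x)\le\exp\Big(-\frac{2+o(1)}{\beta^2\eps}\Big).
\]
\item[(ii)] For each $0<c<1/(2\beta^2)$ there is $C$ such that $\Pp(\sum_{i=1}^n\vartheta_i^2\ge y)\le C^ne^{-cy}$ for all $n$ and $y$.
\end{description}
\end{lemma}

\pf (i) Put $h=\eps\log x$. Let $\pi$ be the probability density on $[0,h]$ proportional to $(t+\eps)^{-2}$. Its tail satisfies $\bar\pi(t):=\int_t^h\pi\le\eps/(t+\eps)$, so $\int\bar\pi\to0$ and $\int\bar\pi^2\le\eps$. Since $h/\eps\to\infty$, its entropy is $-\int\pi\log\pi=\log\eps+2+o(1)$. By Jensen's inequality,
\[
\log\int_0^hG(0,t)dt\ge\log\eps+2+o(1)+\beta\int_0^h\bar\pi(t)dB(t).
\]
The last integral is centred Gaussian with variance at most $\eps$. So the event $\int_0^hG(0,t)dt\le\eps x/(x-\sqrt x)$ obeys the asserted bound. By the reflection principle, $\min_{t\le h}G(0,t)<x^{-1/2}$ has probability at most $\exp(-c\eps^{-1}\log x)$, which is negligible. Outside this event, \eqref{ode} gives $X(t)\ge(x-\sqrt x)G(0,t)$ for $t\le h\wedge\tau$. Then $\tau>h$ and $m_0\ge(x-\sqrt x)\int_0^hG(0,t)dt$.

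(ii) For small $\eps$, let $\pi$ be the law of $(u,v)$, where $u$ is uniform on $[0,1-\sqrt\eps]$ and $v-u$ is an independent exponential variable of mean $\eps$ conditioned to be at most $\sqrt\eps$. The entropy is $\log\eps+1+o(1)$, and $\pi(u<r<v)\le\eps/(1-\sqrt\eps)$ for all $r$. Jensen's inequality gives
\[
-\log\vartheta_0\ge\log\eps+1+o(1)+\beta\int_0^1\pi(u<r<v)dB(r).
\]
Hence $\Pp(\vartheta_0\ge1/\eps)\le\exp(-(1+o(1))/(2\beta^2\eps^2))$. So $\E e^{c\vartheta_0^2}<\infty$, and Markov's inequality applies. \eop

\section{The case of a general kernel}

We have $Z\ge G$, and $\E Z(0,t)\le e^{Ct}$ by Lemma \ref{gir}(i). So \eqref{super}, Kingman's subadditive ergodic theorem and Fekete's lemma give the finite limits
\begin{align*}
\lambda&=\lim_{n\to\infty}\tfrac1n\log Z(0,n)=\sup_{n\ge1}\tfrac1n\E\log Z(0,n)\quad\text{a.s.},\\
\Lambda(q)&=\lim_{t\to\infty}\tfrac1t\log\E[Z(0,t)^{-q}]=\inf_{t>0}\tfrac1t\log\E[Z(0,t)^{-q}];\quad q\ge0.
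\end{align*}
The function $\Lambda$ is convex and $\Lambda(0)=0$. Define
\begin{equation}\label{kI}
\kappa=\sup\{q>0:\Lambda(q)<0\},\qquad I=\sup_{q\ge0}\,(-\Lambda(q)).
\end{equation}
If $\lambda>0$, then $\E\log Z(0,n)>0$ for some $n$, and so $\Lambda(q)<0$ for small $q>0$. In that case $\kappa>0$ and $I>0$, and by convexity $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$. Conversely $\Lambda(q)\ge-q\lambda$ by Jensen's inequality, so $I>0$ implies $\lambda>0$.

\begin{lemma}\label{Ibounds}
We have
\[
(a_0+\bar K)_+^2\le2\beta^2I\le(a+\bar K)^2 .
\]
In particular $\lambda>0$ whenever $a+\bar K>\beta^2/2$, which includes the case $\bar K=\infty$.
\end{lemma}

\pf Let $\rho\ge0$ be such that $\theta:=a+\rho+\int_0^\infty e^{\rho r}K(r)dr$ is finite. Lemma \ref{gir}(i) with $\xi(t)=e^{-\rho t}$ gives $\E^\theta Z(0,t)\le e^{-\rho t}$. So $\Pp^\theta(Z(0,t)\le2e^{-\rho t})\ge1/2$, and Lemma \ref{gir}(iii) yields
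\begin{equation}\label{Llow}
\Lambda(q)\ge q\rho-\theta^2/(2\beta^2).
\end{equation}
The upper bound is the case $\rho=0$.

Next put $z(t)=\log Z(0,t)$ and fix $\ell>0$. By the It\^o formula and $e^y\ge1+y$, for $t\ge\ell$,
\begin{align*}
z(t)&=a_0t+\beta B(t)+\int_0^tK(r)\int_r^te^{z(s-r)-z(s)}ds\,dr\\
&\ge a_0t+\beta B(t)+\int_0^\ell K(r)\Big\{t-r+\int_0^rz(s)ds-\int_{t-r}^tz(s)ds\Big\}dr .
\end{align*}
Insert $z(s)\ge\log G(0,s)$ in the first inner integral and $z(s)\le z(t)-\log G(s,t)$ in the second. With $c_\ell=1+\int_0^\ell rK(r)dr$ we obtain
\[
c_\ell\,z(t)\ge\Big(a_0+\int_0^\ell K\Big)t+\beta B(t)+N_t,
\]
where $N_t$ is an affine functional of $B$ with mean and variance bounded in $t$. Hence $\Lambda(qc_\ell)\le-q(a_0+\int_0^\ell K)+q^2\beta^2/2$. Optimise over $q$ and let $\ell\to\infty$. \eop

\begin{theorem}\label{general}
\begin{description}
\item[(i)] If $\lambda\le0$, then $\psi(x)=1$ for all $x$.
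\item[(ii)] If $\lambda>0$, then $-\log\psi(x)/\log x\to\kappa\in(0,\infty]$ as $x\to\infty$.
\item[(iii)] If $\lambda>0$, then $\kappa<\infty$ if and only if $K(t)=O(e^{-\rho t})$ for some $\rho>0$.
\end{description}
\end{theorem}

\pf (i) Suppose that $\psi(x)<1$ for some $x$. By \eqref{R}, $\Pp(R(0)<\infty)>0$. Since $-\partial_s\log U(s,n)=Z(s,n)/U(s,n)\ge1/R(s)$, we have
\[
\log R(0)+\log Z(0,n)\ge\log U(0,n)\ge\log D(n)+\int_0^{n-1}\frac{ds}{R(s)} .
\]
The process $R$ is stationary and ergodic, and $n^{-1}\log D(n)\to0$ a.s. Dividing by $n$ on $\{R(0)<\infty\}$, we get $\lambda\ge\E[1/R(0)]>0$.

(ii) Put $\zeta_n=\sup_{n\le s\le n+1}1/G(n,s)$. This variable has all moments and is independent of $Z(0,n)$. By \eqref{super},
\[
R(0)\le\int_0^\infty\frac{ds}{Z(0,s)}\le\sum_{n\ge0}\frac{\zeta_n}{Z(0,n)} .
\]
For $0<q<\kappa$ the $q$-th moments of the terms decay geometrically. So $\E R(0)^q<\infty$ and
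\begin{equation}\label{power}
\psi(x)\le C_qx^{-q};\quad x>0.
\end{equation}
It remains to prove a lower bound when $\kappa<\infty$. For $y\ge1$ let $\chi(y)$ be the probability that $Z(0,t)\le1/y$ for some $t$. The strong Markov property and \eqref{super} give $\chi(yy')\le\chi(y)\chi(y')$. Suppose that $\chi(y)\le y^{-q}$ for one $y>1$. Then $\chi(z)\le y^qz^{-q}$ for all $z\ge1$, so $\sup_t\E Z(0,t)^{-q'}<\infty$ and $\Lambda(q')\le0$ for $0<q'<q$. This forces $q\le\kappa$. Therefore $\chi(y)\ge y^{-\kappa}$ for all $y>1$.

For $n\ge1$ we have $R(0)\ge D(n)/Z(0,n)$. Hence, for $0<\eps<1$,
\[
\chi(y)\le\Pp(R(0)>y^{1-\eps})+\Pp(\zeta_0\ge y)+\sum_{1\le n\le\log^2y}\Pp\Big(\frac{\zeta_n}{D(n)}\ge y^\eps\Big)+\sum_{n>\log^2y}\Pp\Big(\frac{\zeta_n}{Z(0,n)}\ge1\Big).
\]
The last three terms decay faster than any power of $y$. So $\psi(y^{1-\eps})\ge y^{-\kappa}/2$ for large $y$, and (ii) follows.

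(iii) If $K$ decays exponentially, then \eqref{Llow} holds with some $\rho>0$, so $\kappa<\infty$. Otherwise there are $t_n\to\infty$ with $K(t_n)\ge e^{-t_n/n}$. Fix $q_0\in(0,\kappa)$ and let $q>q_0$. By \eqref{super} and the Cauchy--Schwarz inequality,
\[
\E Z(0,t_n)^{-q}\le CK(t_n)^{-(q-q_0/2)}\big(\E Z(0,t_n)^{-q_0}\big)^{1/2}.
\]
Thus $\Lambda(q)\le\Lambda(q_0)/2<0$, and $\kappa=\infty$. \eop

\section{The integrable power law case}

\begin{theorem}\label{integrable}
Suppose that $K(t)\sim kt^{-\alpha}$ as $t\to\infty$, with $k>0$ and $\alpha>1$, and that $\lambda>0$. Then $0<I<\infty$ and
\[
-\log\psi(x)\sim(1+\alpha)\Big(\frac I\alpha\Big)^{\frac\alpha{1+\alpha}}\Big(\frac{2kx}{\beta^2}\Big)^{\frac1{1+\alpha}};\quad x\to\infty .
\]
\end{theorem}

We saw in Section 3 that $0<I<\infty$. The two bounds on $\psi$ are proved separately.

\subsection{Upper bound for the ruin probability}

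The next lemma will also be used for $\alpha=1$.

\begin{lemma}\label{upper}
Let $K(t)\sim kt^{-\alpha}$ with $\alpha\ge1$, and let $\lambda>0$. Let $\Gamma(t)$ be a positive multiple of $t$ or of $t\log^2t$, and assume that for every $N$
\begin{equation}\label{stag}
\Pp\Big(\sup_{s\le t}U(0,s)\le t^N\Big)\le e^{-(1+o(1))\Gamma(t)};\quad t\to\infty.
\end{equation}
For large $x$ define $t_*>1$ by $\Gamma(t_*)=2kxt_*^{-\alpha}/\beta^2$. Then
\[
-\log\psi(x)\ge(1+o(1))(1+\alpha)\alpha^{-\frac\alpha{1+\alpha}}\Gamma(t_*).
\]
\end{lemma}

\pf We first derive a rough bound. By Lemma \ref{restart}(ii) and (iii), for $t\ge2$,
\[
\psi(x)\le\Pp(K(t)m_0<2)+\E\psi(U(1,t)).
\]
Since $U(1,t)\ge D(2)Z(2,t)$, the second term is at most $Ce^{-ct}$, by \eqref{power} with some $q\in(0,\kappa)$. For $t=x^{1/(1+\alpha)}$ so is the first, by Lemma \ref{tails}(i). With $N=2(1+\alpha)$ we therefore have $\psi(t^N)\le Ce^{-ct^2}$ for all large $t$.

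Fix $\delta>0$ and put $F(t)=\{K(t)m_0\ge1+\delta\}\in\mathcal F_1$. Apply Lemma \ref{restart} with $\sigma=\inf\{s\ge1:X(s)\ge t^N\}$. On $F(t)$ we get
\[
\Pp(\tau<\infty|\mathcal F_1)\le\Pp\Big(\delta\sup_{1\le s\le t}U(1,s)<t^N\Big)+\psi(t^N)\le e^{-(1+o(1))\Gamma(t)} .
\]
For fixed $s>0$ we have $\Gamma(st_*)\sim s\Gamma(t_*)$, and by Lemma \ref{tails}(i)
\[
\Pp(F(st_*)^c)\le\exp\Big(-\frac{s^{-\alpha}+o(1)}{1+\delta}\,\Gamma(t_*)\Big).
\]
Fix $\eta>0$ and split the event of ruin according to the decreasing events $F(j\eta t_*)$, $1\le j\le\lceil2/\eta\rceil$. This gives
\[
\liminf_{x\to\infty}\frac{-\log\psi(x)}{\Gamma(t_*)}\ge2\wedge\min_{j\ge0}\Big\{j\eta+\frac{((j+1)\eta)^{-\alpha}}{1+\delta}\Big\}.
\]
As $\eta,\delta\to0$, the right side tends to $\min_{s>0}(s+s^{-\alpha})=(1+\alpha)\alpha^{-\alpha/(1+\alpha)}\le2$. \eop

Let $\alpha>1$. Since $U(0,t)\ge D(1)Z(1,t)$, Markov's inequality gives $\Pp(U(0,t)\le t^N)\le e^{(\Lambda(q)+o(1))t}$ for every $q>0$. So \eqref{stag} holds with $\Gamma(t)=It$. Then $t_*=(2kx/(\beta^2I))^{1/(1+\alpha)}$, and Lemma \ref{upper} gives the upper bound on $\psi$ in Theorem \ref{integrable}.

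\subsection{Lower bound for the ruin probability}

We keep the assumptions of Theorem \ref{integrable}. Preventing exponential growth is not enough for ruin: the memory of the initial capital must hardly be amplified at all. We show that this can be achieved at the same cost $I$ per unit time. Put
\[
\widehat W(s,t)=W(s,t)+U(s,t)+\int_s^tZ(s,v)dv+Z(s,t).
\]
This is the total weight of the chains in $[s,t]$, including those attached to one or both endpoints.

\begin{lemma}\label{block}
For every $\eta>0$ there are arbitrarily large $L$ with
\[
\Pp\big(\widehat W(0,L)\le\eta L^\alpha\big)\ge e^{-(I+\eta)L}.
\]
\end{lemma}

\pf \textbf{Step 1.} Fix $f\in(0,1)$. Choose $c_0>0$ with $K(2s)\ge c_0s^{-\alpha}$ for $s\ge1$, and put $M=e/(c_0f^\alpha)$. We claim that, for all $L\ge1$,
\begin{equation}\label{step1}
p:=\Pp(W(0,L)\le ML^\alpha)\quad\text{satisfies}\quad2p^{1-f}\ge e^{-IL}.
\end{equation}
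Let $t=nL+2$ and divide $[1,t-1]$ into $n$ blocks of length $L$. Let $i_1<\dots<i_r$ be the indices of the blocks on which $W>ML^\alpha$. Put $i_0=0$, $i_{r+1}=n+1$ and $d_j=i_{j+1}-i_j$. Keep only the chains made of one interval in $[0,1]$, one chain in each of these $r$ blocks, and one interval in $[t-1,t]$. The gaps between these pieces have length at most $2d_jL$, so
\[
Z(0,t)\ge D_0D(t)(ML^\alpha)^r\prod_{j=0}^rc_0(d_jL)^{-\alpha}.
\]
If $r\ge fn$, then $\prod_jd_j\le(\frac{n+1}{r+1})^{r+1}\le f^{-r-1}$, and hence $Z(0,t)\ge c_0(f/L)^\alpha D_0D(t)e^{fn}$. The event $r<fn$ has probability at most $2^np^{(1-f)n}$ and is independent of $D_0D(t)$. On it we use \eqref{super}. For $q>0$ we obtain, with $C$ independent of $n$,
\[
e^{-It}\le\E Z(0,t)^{-q}\le C\big(e^{-qfn}+n^{\alpha q}2^np^{(1-f)n}\big).
\]
Taking $q>IL/f$ and letting $n\to\infty$ proves \eqref{step1}.

\textbf{Step 2.} Let $W_h$ be $W(0,L)$ computed with $a-h$ in place of $a$. The weight of a chain is then multiplied by $\exp(-h\sum_j(v_j-u_j))$, so $h\mapsto W_h$ is log-convex. For $h=|a|+\bar K+1$,
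\[
\E W_h\le L\sum_{n\ge0}\frac{\bar K^n}{(h-a)^{n+1}}\le L,
\]
so $\Pp(W_h\le2L)\ge1/2$. The FKG inequality for Brownian motion \cite{Ba} states that two events are positively correlated if each is preserved when a continuous nondecreasing function vanishing at $0$ is subtracted from $B$. The events $\{W_0\le ML^\alpha\}$ and $\{W_h\le2L\}$ have this property. Hence, with probability at least $p/2$,
\[
W_{fh}\le W_0^{1-f}W_h^f\le w_L:=(ML^\alpha)^{1-f}(2L)^f .
\]
Since $\alpha>1$, we have $w_L=o(L^\alpha)$. Lemma \ref{gir}(iii) with $\theta=fh$ gives
\[
\sqrt{-\log\Pp(W(0,L)\le w_L)}\le\sqrt{\log(2/p)}+fh\sqrt{L/(2\beta^2)} .
\]
Taking $f$ small and using \eqref{step1}, we find that $\Pp(W(0,L)\le\eta L^\alpha)\ge e^{-(I+\eta)L}$ for all large $L$.

\textbf{Step 3.} For $L\ge2$ we have $\int_0^1\int_{L-1}^L\widehat W(s,t)\,dt\,ds\le4W(0,L)$. So on $\{W(0,L)\le\eta L^\alpha\}$, the pairs $(s,t)$ with $\widehat W(s,t)\le8\eta L^\alpha$ have measure at least $1/2$. By Fubini's theorem, some deterministic pair satisfies $\Pp(\widehat W(s,t)\le8\eta L^\alpha)\ge\frac12e^{-(I+\eta)L}$. For large $L$ this proves the lemma with $t-s\in[L-2,L]$ in place of $L$ and $9\eta$ in place of $\eta$. \eop

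\noindent Proof of the lower bound on $\psi$ in Theorem \ref{integrable}.

\textbf{Choice of parameters.} Fix $\delta\in(0,1/4)$. For $b\ge1$ put $g(s)=e^{-bs}$. The kernel $K(s)$ is comparable to $(1+s)^{-\alpha}$, so $K(s-r)\le C(1+r)^\alpha K(s)$ for $0\le r\le s$, and
\begin{equation}\label{conv}
g\le CK,\qquad K*g\le Cb^{-1}K,\qquad K*K\le CK .
\end{equation}
In this proof $C$ depends only on $K$. By dominated convergence, $(K*g)(s)\sim K(s)/b$. For large $b$, \eqref{conv} gives $\Phi:=\sum_{n\ge1}(K*g)^{*n}\le K*g+Cb^{-2}K$. We fix $b$ so large that this holds, that $e^{-b}\le\delta/2$, and that
\begin{equation}\label{Phi}
\Phi(s)\le(1+\delta)K(s)/b\quad\text{for all large }s.
\end{equation}
Then the sum of all convolution products in which $g$ and $K$ alternate is at most $CK$.

Next fix $\gamma\in(0,1)$ with $(a+b)^2\gamma\le2\beta^2\delta$, and a small $\eta\le\delta$, to be specified in terms of $\delta,b,\gamma$. Take $L$ from Lemma \ref{block} with $\ell:=\gamma L\ge1$. Let $t=N\ell+(N-1)L$, where the integer $N=N(x)$ is chosen so that $t\sim\alpha^{1/(1+\alpha)}t_*$. Divide $[0,t]$ into $N$ \emph{buffers} of length $\ell$, alternating with $N-1$ \emph{blocks} of length $L$. Put
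\[
\eps=\frac{1-4\delta}{xK(t)},\qquad\theta(s)=(a+b)\mathbf 1_{\rm buffers}(s)+\frac2{s+\eps}\mathbf 1_{[0,1]}(s).
\]
Note that $\eps$ is of order $1/t$. Let $A$ be the event that $\widehat W\le\eta L^\alpha$ on every block, and let $\Q=\Pp^\theta(\cdot|A)$. The conditioning does not affect the increments of $B$ in the buffers.

\textbf{The mean of $Z(0,t)$.} If $[u,v]$ lies in a buffer, then $\E_\Q G(u,v)\le g(v-u)$. If moreover $u=0$, the mean equals $g_0(v):=g(v)\eps^2(\eps+v\wedge1)^{-2}$. We have $\int_0^1g_0\le\eps$, and $g_0\le\eps^2g$ on $[1,\infty)$. By \eqref{conv} and \eqref{Phi}, for large $x$ the chains that meet no block contribute at most
\[
g_0(t)+(g_0*\Phi)(t)\le(1+2\delta)\,\eps K(t)/b
\]
to $\E_\Q Z(0,t)$.

Now consider the chains that meet exactly the blocks $i_1<\dots<i_r$, where $r\ge1$. Put $i_0=0$, $i_{r+1}=N$ and $d_j=i_{j+1}-i_j$. Cut each chain at its first and last point in each of these blocks. This leaves $r+1$ connecting pieces, whose intervals lie in the buffers. Piece number $j$ spans a distance of at least $\ell d_j$. For given cut points, its total mean weight is bounded by a sum of alternating convolution products, and hence by $C(\ell d_j)^{-\alpha}$. The piece with $j=0$ begins with $g_0$, which gives an extra factor $\eps$. The pieces inside a block, integrated over their cut points, have total weight $\widehat W\le\eta L^\alpha$. Here the three boundary terms of $\widehat W$ account for intervals that cross an endpoint of the block.

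Since $\sum_{d_0+\dots+d_r=N}\prod_jd_j^{-\alpha}\le C^rN^{-\alpha}$ and $N\ell\ge\gamma t/2$, all the chains that meet a block contribute at most
\[
C\eps(N\ell)^{-\alpha}\sum_{r\ge1}(C\eta L^\alpha\ell^{-\alpha})^r\le C\eps K(t)\gamma^{-\alpha}\sum_{r\ge1}(C\eta\gamma^{-\alpha})^r .
\]
We choose $\eta$ so small that this is at most $\delta\eps K(t)/b$. Altogether,
\[
x\,\E_\Q Z(0,t)\le(1+3\delta)(1-4\delta)/b\le(1-\delta)/b .
\]

\textbf{Conclusion.} We have $D(t)-xZ(0,t)\le-X(t)$, so the left side is negative on $\{\tau>t\}$. Also $\E_\Q D(t)=(1-e^{-b})/b$ and $\E_\Q D(t)^2\le e^{\beta^2}/b^2$. Therefore
\[
\frac\delta{2b}\le\E_\Q[D(t)-xZ(0,t)]\le\E_\Q[D(t)\mathbf 1_{\tau\le t}]\le\frac{e^{\beta^2/2}}b\,\Q(\tau\le t)^{1/2}.
\]
Thus $\Q(\tau\le t)$ is bounded away from $0$. Moreover $\Pp(A)\ge e^{-(I+\delta)t}$ and $\|\theta\|^2\le4/\eps+2\beta^2\delta t+o(t)$. The conditional form of Lemma \ref{gir}(iii) gives
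\[
-\log\psi(x)\le-\log\Pp(A)-\log\Pp(\tau\le t|A)\le(1+o(1))\Big\{(I+2\delta)t+\frac{2xK(t)}{(1-4\delta)\beta^2}\Big\}.
\]
Inserting $t\sim\alpha^{1/(1+\alpha)}t_*$ and letting $\delta\to0$ completes the proof. \eop

\section{The non-integrable power law case}

Now let $K(t)\sim kt^{-\alpha}$ with $k>0$ and $0\le\alpha\le1$. Then $\lambda>0$ for all $a$ and $\beta$, by Lemma \ref{Ibounds}.

For $\alpha<1$, numbers $m,S>0$ and a measurable function $v\ge0$ on $(0,S)$, put
\begin{align}
y(s)&=ms^{-\alpha}+\int_0^s(s-r)^{-\alpha}v(r)dr,\label{y}\\
J(m,v,S)&=\frac2m+\frac12\int_0^S\Big(\frac{(y(s)-1)_+}{v(s)}\Big)^2ds,\label{J}
\end{align}
with the convention $0/0=0$. In rescaled units, $m$ is the wealth accumulated during the crash, $v$ is the later wealth, and $y$ is the income from memory. Define
\begin{equation}\label{Ca}
C_\alpha=\inf\{J(m,v,S):\ y(S)\le1\}.
\end{equation}

\begin{theorem}\label{nonint}
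Suppose that $K(t)\sim kt^{-\alpha}$ with $k>0$. As $x\to\infty$:
\begin{description}
\item[(i)] If $\alpha=1$, then $-\log\psi(x)\sim\beta^{-2}k^{3/2}\sqrt x\log x$.
\item[(ii)] If $0\le\alpha<1$, then $-\log\psi(x)\sim C_\alpha\beta^{-2}k^{\frac3{3-\alpha}}x^{\frac{3-2\alpha}{3-\alpha}}$. Here $0<C_\alpha<\infty$ and $C_0=2$.
\end{description}
\end{theorem}

For the proof we introduce scales $T>1$, $\Theta$ and $H$ by
\[
\Theta=\begin{cases}kT^{1-\alpha},&\alpha<1,\\k\log T,&\alpha=1,\end{cases}\qquad H=T\Theta^2=kxT^{-\alpha}.
\]
Then $T+\log x=o(H)$. For $\alpha<1$ we have $H=k^{3/(3-\alpha)}x^{(3-2\alpha)/(3-\alpha)}$, and for $\alpha=1$ we have $H\sim\frac12k^{3/2}\sqrt x\log x$. Setting $C_1=2$, we must show that $-\beta^2\log\psi(x)\sim C_\alpha H$.

\subsection{The variational problem}

We call $(m,v,S)$ \emph{regular} if $y(S)<1$ and $v(s)=s^{-\alpha}w(s)$ for a strictly positive $w\in C^1[0,S]$. For $\alpha=1$ we use the same definition and the same functional \eqref{J}, but replace \eqref{y} by $y(s)=(m+w(0)+w(s))/s$.

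\begin{lemma}\label{var}
For $0\le\alpha\le1$ we have $0<C_\alpha<\infty$, and the infimum of $J$ over regular triples is at most $C_\alpha$. Moreover $C_0=2$.
\end{lemma}

\pf For $\alpha=1$ take $S=2$, $m=2-3\delta$ and $w\ge\delta$ with $w(0)=w(2)=\delta$. Then $y(2)<1$ and $y/v\le1+2/w$. Letting $w\to\infty$ on $(0,2)$ and then $\delta\to0$ gives $\inf J\le2$.

Let $\alpha<1$. We shall use that $\int_0^s(s-r)^{-\alpha}r^{-\alpha}dr\le Cs^{-\alpha}$ on $(0,S]$, with $C=C(\alpha,S)$. The choice $m=1/2$, $S=1$, $v=cs^{-\alpha}$ with small $c$ shows that $C_\alpha<\infty$. For $\alpha=0$ the constraint forces $m\le1$, and $m=1$, $v=0$ gives $C_0=2$. For $\alpha>0$, consider a triple with $y(S)\le1$ and $J\le1$. Then $m\ge2$. Since $y$ is lower semicontinuous, there is a first $S'\in[1,S]$ with $y(S')\le2$. Hence $\int_0^{S'}v\le2(S')^\alpha$, and Jensen's inequality gives $J\ge\frac12\int_0^{S'}v^{-2}\ge1/8$. So $C_\alpha>0$.

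It remains to approximate a triple with $y(S)\le1$ and $J<\infty$ by regular ones. First replace $m$ by $m-\eta$ and $v$ by $v+\eta's^{-\alpha}$, where $0<C\eta'<\eta$ and $\eta$ is small. Then $y$ decreases, $y(S)<1$, and the integral in $J$ does not increase. Next replace $v$ by $v\wedge Ms^{-\alpha}$. Where $v$ is unchanged, the integrand does not increase. On the remaining set, whose measure tends to $0$ as $M\to\infty$, the integrand is at most $(m/M+C)^2$. Now $w=s^\alpha v$ takes values in $[\eta',M]$. Approximate it a.e.\ by $C^1$ functions with values in this interval. Then $y(S)$ and $J$ converge by dominated convergence. \eop

\subsection{Lower bound for the ruin probability}

By Lemma \ref{var}, the following gives the lower bound on $\psi$ in Theorem \ref{nonint}.

\begin{lemma}
Let $0\le\alpha\le1$. For every regular triple, $-\beta^2\log\psi(x)\le(J(m,v,S)+o(1))H$.
\end{lemma}

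\pf Put $\eps=m/H$. On $[0,ST]$ let $\xi=\xi_0+\xi_1$, where
\[
\xi_0(t)=\frac{x+1}{(1+t/\eps)^2},\qquad\xi_1(t)=\frac{T^\alpha w(t/T)}{\Theta(1+t)^\alpha}.
\]
The mass of $\xi_0$ is asymptotic to $mT^\alpha/k$, and its mass beyond $t$ is at most $CT^\alpha\eps/t$. Also $K(t)\le C(1+t)^{-\alpha}$ and $\int_0^{ST}(1+t)^{-\alpha}dt\le C\Theta$. Splitting the convolutions at $t/2$, we get
\begin{equation}\label{dom}
(K*\xi)(t)\le CT^\alpha(1+t)^{-\alpha}\le C\Theta\xi_1(t).
\end{equation}
For $0<s\le S$ we have $\Theta\xi_1(sT)\to v(s)$ and $(K*\xi_0)(sT)\to ms^{-\alpha}$. If $\alpha<1$, then $(K*\xi_1)(sT)$ tends to the integral in \eqref{y}, by dominated convergence. If $\alpha=1$, split the integral defining $(K*\xi_1)(sT)$ at $\eta T$ and $(s-\eta)T$. The middle part is $O(1/\log T)$. The outer parts tend to $w(0)/s$ and $w(s)/s$, as $x\to\infty$ and then $\eta\to0$. In both cases $(K*\xi)(sT)\to y(s)$.

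On $[0,ST]$ define
\[
\theta=a+\frac{(K*\xi-1)_+-\xi'}{\xi},\qquad\text{so that}\qquad|\theta(t)|\le C+\frac2{t+\eps}+\frac{((K*\xi)(t)-1)_+}{\xi_1(t)} .
\]
The squared norm of the first term is $O(T)=o(H)$, and that of the second is at most $4H/m$. By \eqref{dom} and dominated convergence, that of the third is $H\int_0^S((y-1)_+/v)^2ds+o(H)$. The inner product of the last two terms is $O(\Theta\log x)=o(H)$. Hence $\|\theta\|^2/2\le(J+o(1))H$.

Let $\delta=(1-y(S))/2$. After time $ST$, put $\theta=a$ and continue $\xi$ with slope $-\delta$ until it vanishes. Since $\xi(ST)\to0$, this happens at a time $t_1=ST+o(1)$. As $K$ is nonincreasing, $K*\xi\le y(S)+o(1)\le1-\delta$ on $[ST,t_1]$. Thus $\xi'\ge(a-\theta)\xi+K*\xi-1$ a.e.\ on $[0,t_1]$.

Lemma \ref{gir}(i) now gives $(x+1)\E^\theta Z(0,t_1)\le\E^\theta U(0,t_1)$. Therefore
\[
\frac{\E^\theta U(0,t_1)}{x+1}\le\E^\theta[-X(t_1)]\le\E^\theta[U(0,t_1)\mathbf 1_{\tau\le t_1}].
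\]
By the Cauchy--Schwarz inequality and Lemma \ref{gir}(ii), $\Pp^\theta(\tau\le t_1)\ge e^{-\beta^2t_1}(x+1)^{-2}=e^{-o(H)}$. Lemma \ref{gir}(iii) finishes the proof. \eop

\subsection{Upper bound for the ruin probability}

\noindent Proof of the upper bound on $\psi$ in Theorem \ref{nonint}(i).\quad
We verify \eqref{stag} with $\Gamma(t)=k^2t\log^2t/(2\beta^2)$. Let $n=\lfloor t\rfloor$ and $u_i=\int_i^{i+1}U(0,s)ds$ for $0\le i<n$. The process $U(0,\cdot)$ satisfies \eqref{voc} with $+1$ in place of $-1$. Starting from time $i$ and using $Z\ge G$, we get
\[
\vartheta_iu_i\ge1+\sum_{r=1}^iK(r+1)u_{i-r}.
\]
Suppose that $u_i\le t^N$ and $\vartheta_i\le t$ for all $i<n$. Then $u_i\ge1/t$. The inequality between arithmetic and geometric means gives, uniformly for $1\le r\le t/\log^2t$,
\[
\sum_{i=r}^{n-1}\frac{u_{i-r}}{u_i}\ge(n-r)\,t^{-(N+1)r/(n-r)}=(1+o(1))t,
\]
because the product of the terms telescopes. Summing against $K(r+1)$, we obtain $\sum_{i<n}\vartheta_i\ge(1+o(1))kt\log t$. Hence $\sum_{i<n}\vartheta_i^2\ge(1+o(1))k^2t\log^2t$. The last inequality also holds if some $\vartheta_i>t$. So \eqref{stag} follows from Lemma \ref{tails}(ii).

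In Lemma \ref{upper} we now have $t_*\log t_*=2\sqrt{x/k}$, and $2\Gamma(t_*)\sim\beta^{-2}k^{3/2}\sqrt x\log x$. \eop

\noindent Proof of the upper bound on $\psi$ in Theorem \ref{nonint}(ii).\quad
Fix $\delta\in(0,1)$ and put
\[
m_i=\int_{i\wedge\tau}^{(i+1)\wedge\tau}X(s)ds,\qquad y_n=\sum_{j=0}^{n-1}K(n+1-j)m_j,\qquad\nu=\inf\{n\ge1:y_n\le1+\delta\}.
\]
If $\tau\le n+1$, then $y_n\le(K*X)(\tau)\le1$. So ruin implies $\nu<\infty$. For $1\le i<\nu$ we have $\tau>i+1$, and \eqref{voc} from time $i$ gives
\begin{equation}\label{disc}
\vartheta_im_i\ge y_i-1\ge\delta .
\end{equation}
When $\nu<\infty$ we also have
\begin{equation}\label{mass}
K(\nu+1)\sum_{j<\nu}m_j\le1+\delta .
\end{equation}

\textbf{Large $\nu$.} If $\nu=n\ge2$, then \eqref{disc}, \eqref{mass} and Jensen's inequality give $\sum_{i=1}^{n-1}\vartheta_i^2\ge c\delta^2n^{3-2\alpha}$. Recall that $3-2\alpha>1$ and $H=k^2T^{3-2\alpha}$. By Lemma \ref{tails}(ii) we can therefore fix $M$ such that, for large $x$,
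\begin{equation}\label{late}
\Pp(MT<\nu<\infty)\le e^{-C_\alpha H/\beta^2}.
\end{equation}

\textbf{Small $\nu$.} Fix $0<c_*<C_\alpha/(1+\delta)$. We claim that, for large $x$,
\begin{equation}\label{claim}
\nu\le MT\quad\text{implies}\quad\Xi:=\frac{2x}{m_0}+\frac12\sum_{1\le i\le MT}\vartheta_i^2\ge c_*H .
\end{equation}
Suppose not. Then along a sequence $x\to\infty$ there are outcomes with $\nu\le MT$ and $\Xi<c_*H$. For these outcomes put $m^x=kT^{-\alpha}m_0$. Put $v^x(s)=\Theta m_i$ and $z^x(s)=y_i-1$ when $i=\lfloor sT\rfloor$ satisfies $1\le i<\nu$, and $v^x=z^x=0$ elsewhere. By \eqref{disc},
\begin{equation}\label{cost}
c_*>\frac\Xi H\ge\frac2{m^x}+\frac12\int\Big(\frac{z^x}{v^x}\Big)^2ds .
\end{equation}
If $\alpha=0$, then $K\ge k$, so \eqref{mass} gives $m^x\le1+\delta$. This contradicts \eqref{cost}, because $C_0=2$.

Let $\alpha>0$. By \eqref{mass}, $m^x+\int v^x$ is bounded. Along a subsequence, $m^x\to m>0$, $\nu/T\to S$, and $v^xds$ converges weakly to a finite measure $\mu$ on $[0,S]$. Since $m>0$, \eqref{mass} also shows that $S>0$. Let $v$ be the density of the absolutely continuous part of $\mu$. Define $y$ by \eqref{y}, and put $z=(y-1)_+$. We have $k^{-1}T^\alpha K(Tr)\to r^{-\alpha}$ locally uniformly on $(0,\infty)$. Discarding the nonnegative terms of $y_n$ near the diagonal, we deduce that
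\[
y(S)\le1+\delta,\qquad\liminf z^x(s)\ge z(s)\quad(0<s<S).
\]
For continuous $\varphi\ge0$, the inequality between means gives $(z^x/v^x)^2\ge3(z^x)^{2/3}\varphi^2-2\varphi^3v^x$. By Fatou's lemma,
\[
\liminf\int\Big(\frac{z^x}{v^x}\Big)^2ds\ge3\int_0^Sz^{2/3}\varphi^2ds-2\int\varphi^3d\mu .
\]
This extends to bounded Borel $\varphi\ge0$, by approximation in $L^3$ of the finite measure $z^{2/3}ds+\mu$. Take $\varphi=n\wedge(z^{2/3}/v)$, except that $\varphi=0$ on a Lebesgue null set carrying the singular part of $\mu$. The right side is then at least $\int z^{2/3}\varphi^2ds$, which increases to $\int_0^S(z/v)^2ds$ as $n\to\infty$. So \eqref{cost} gives $J(m,v,S)\le c_*$. Dividing $m$ and $v$ by $1+\delta$, we get a triple that satisfies the constraint in \eqref{Ca} and has $J\le(1+\delta)c_*<C_\alpha$. This contradiction proves \eqref{claim}.

The two terms of $\Xi$ are independent. By Lemma \ref{tails} and $T=o(H)$, each of them exceeds $rH$ with probability at most $\exp(-(r+o(1))H/\beta^2)$, for every fixed $r>0$. Splitting $[0,c_*]$ into finitely many short intervals, we get $\Pp(\Xi\ge c_*H)\le\exp(-(c_*+o(1))H/\beta^2)$. Combine this with \eqref{late}, and let $\delta\to0$ and $c_*\to C_\alpha$. \eop

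\section{Ruin for an exponentially weighted cash flow}

We finish with the cash flow of \cite[Section 5]{AO}:
\[
dX(t)=\Big\{\int_0^te^{-\rho r}X(t-r)dr-u(t)\Big\}dt+\beta X(t)dB(t);\quad X(0)=x,
\]
where $\rho>0$. Let $\lambda$ and $\Lambda$ correspond to $a=0$ and $K(r)=e^{-\rho r}$. By Lemma \ref{Ibounds}, $\lambda>0$ if $\rho\beta^2<2$. Let $\lambda_0$ be the positive root of $\lambda_0(\lambda_0+\rho)=1$. Lemma \ref{gir}(i) gives $\E Z(0,t)\le e^{\lambda_0t}$, so $\lambda\le\lambda_0$.

\begin{theorem}\label{cons}
Let $u$ be a fixed deterministic measurable consumption rate with $c_1e^{gt}\le u(t)\le c_2e^{gt}$, where $g\ge0$ and $c_1,c_2>0$. If $g\ge\lambda$, then ruin is certain for every $x$. If $g<\lambda$, then the ruin probability is $x^{-\kappa_g+o(1)}$ as $x\to\infty$, where $\kappa_g$ is the unique positive root of $\Lambda(q)+gq=0$.
\end{theorem}

\pf By \eqref{voc}, $X$ is monotone in the consumption rate, so it suffices to treat $u(t)=ce^{gt}$. Then $c^{-1}e^{-gt}X(t)$ solves \eqref{sde} with $a=-g$ and kernel $e^{-(\rho+g)r}$. Its fundamental solution is $e^{-g(t-s)}Z(s,t)$, with exponents $\lambda-g$ and $\Lambda(q)+gq$. Now apply Theorem \ref{general}. \eop

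\begin{example}
The consumption rate given in \cite[Section 5]{AO} for the utility discount rate $\delta$ is a constant multiple of
\[
\exp\big\{(1/\rho-\delta)t-(1-e^{-\rho t})/\rho^2\big\}.
\]
Take $\rho=1$ and $0<\delta\le(3-\sqrt5)/2$. Then $\lambda_0=(\sqrt5-1)/2$, so the condition $\rho<1/\lambda_0$ assumed there holds, and the constant can be chosen to meet the budget constraint. But $g=1-\delta\ge\lambda_0\ge\lambda$. By Theorem \ref{cons}, this rate leads to ruin with probability one, for every $\beta>0$ and every initial capital.
\end{example}

\begin{thebibliography}{99}

\bibitem{AO} Agram, N., \& {\O}ksendal, B. (2019). Mean-field stochastic control with elephant memory in finite and infinite time horizon. Stochastics, 91, 1041--1066.

\bibitem{Ba} Barbato, D. (2005). FKG inequality for Brownian motion and stochastic differential equations. Electronic Communications in Probability, 10, 7--16.

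\bibitem{BCPSZ} Berger, Q., Caravenna, F., Poisat, J., Sun, R., \& Zygouras, N. (2013). The critical curve of the random pinning and copolymer models at weak coupling. arXiv:1301.5308.

\bibitem{D} Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. Scandinavian Actuarial Journal, 39--79.

\bibitem{FKP} Frolova, A., Kabanov, Y., \& Pergamenshchikov, S. (2002). In the insurance business risky investments are dangerous. Finance and Stochastics, 6, 227--235.

\bibitem{GS} Ghosh, S., \& Samorodnitsky, G. (2010). Long strange segments, ruin probabilities and the effect of memory on moving average processes. arXiv:1002.2751.

\bibitem{Gi} Giacomin, G. (2007). Random Polymer Models. Imperial College Press.

\bibitem{GT} Giacomin, G., \& Toninelli, F. L. (2006). Smoothing effect of quenched disorder on polymer depinning transitions. Communications in Mathematical Physics, 266, 1--16.

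\bibitem{Go} Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. Annals of Applied Probability, 1, 126--166.

\bibitem{KP1} Kabanov, Y., \& Pergamenshchikov, S. (2016). The ruin problem for L\'evy-driven linear stochastic equations with applications to actuarial models with negative risk sums. arXiv:1604.06370.

\bibitem{KP2} Kabanov, Y., \& Pergamenshchikov, S. (2021). On ruin probabilities with investments in a risky asset with a switching regime price. arXiv:2110.08784.

\bibitem{K} Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. Acta Mathematica, 131, 207--248.

\bibitem{M} Mourrat, J.-C. (2010). On the delocalized phase of the random pinning model. arXiv:1010.4671.

\bibitem{N} Nyrhinen, H. (1999). On the ruin probabilities in a general economic environment. Stochastic Processes and their Applications, 83, 319--330.

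\bibitem{P} Promyslov, P. (2026). The critical case of the ruin problem with proportional investment: a logarithmic correction via integro-differential equations. arXiv:2612.00559.

\end{thebibliography}

\end{document}
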